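# Understanding the Limits of Approximate Self-supervised Learning in Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning can recover posterior information in a topic model without knowing the prior, but the known guarantees spend one masked word for each degree of the posterior moment. We ask how much can be recovered for *complete* documents when the training loss is minimized only to within $\epsilon$. Suppose that documents have $n$ words, that there are $K\ge3$ topics with disjoint supports, and that $\lambda=\log(1/\epsilon)$ lies between a large constant and $n^2/(n+K)$. We prove that the largest degree at which the posterior moment tensor can be recovered in total variation, for every prior, is
$$\Theta\big(n\sqrt{\lambda/K}+n\lambda/K\big).$$
The lower bound on the error holds for arbitrary decoders. The guarantee is attained by inference under any prior that fits the documents. It extends to overlapping topics that each put mass at least $\alpha$ on anchor words, with $n$ replaced by $\alpha n$. All results are information-theoretic.

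## 1 Introduction

A model trained to fill in masked words is never told how its data were generated. Luo et al. (2023) identified this as a source of robustness. In a topic model with a full-rank topic matrix and any prior, the optimal predictor of $t$ masked words determines the posterior moments of degree up to $t$. They also proved a robust version for predictors with excess loss $\epsilon$.

How far can these guarantees be pushed? If the documents have $n$ words, the theorem describes the posterior given the $n-t$ words that remain visible. Inference with the correct prior uses all $n$ words and returns moments of every degree. To match it, a learner must deduce how $n+t$ words behave from an imperfect model of $n$ words. Ruling out linear probes would not settle whether this is possible, so we allow any processing of the trained model.

We find the exchange rate between training accuracy and posterior degree. Take $K\ge 3$ topics with disjoint supports and $C\le\lambda=\log(1/\epsilon)\le n^2/(n+K)$, where $C$ is an absolute constant. Then the recoverable degree has order $n\sqrt{\lambda/K}$ when $\lambda\le K$, and order $n\lambda/K$ when $\lambda\ge K$. For example, it is $\Theta(\sqrt{n\log(1/\epsilon)})$ when $K=n$. The range includes short documents, with $K$ as large as a small multiple of $n^2$.

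This is also a statement about misspecification. Up to a small multiple of this degree, *every* prior that fits the documents to within $\epsilon$ gives nearly the right posterior moments. At a large multiple, two priors can both fit and have almost disjoint moment tensors.

### 1.1 Related Works

**Self-Supervised Learning in Topic Models.** Tosh et al. (2021) showed that contrastive learning exposes posterior moments to linear probes. Luo et al. (2023) treated the reconstruction objective and its approximate minimizers. In both works the degree is limited by the number of held-out words. The underlying obstruction goes back to Robbins (1956): the law of $n$ binomial trials does not identify the posterior mean given all $n$ of them.

**Sample Amplification.** Axelrod et al. (2020, 2024) showed that $n$ samples on $K$ symbols can be turned into $n+\Theta(n/\sqrt K)$ samples with constant error. Feldman et al. (2026) analyze the amplifier that duplicates one sample. For disjoint topics, amplification gives degree $n/\sqrt K$, however small $\epsilon$ is. We pass this barrier by giving the duplication probability complex values. Lower bounds for amplification use a verifier who knows the sampled distribution, so they do not provide the two indistinguishable priors needed here.

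**Bounded Indistinguishability.** Bogdanov et al. (2019) showed that symmetric distributions on bits with equal short marginals have close longer marginals. Williamson (2026) extended this to approximately equal marginals and gave a nearly matching lower bound in the exact case. His upper bound corresponds to our linear regime at $K=2$, up to logarithmic factors. These papers allow all symmetric distributions on bits. We treat mixtures of i.i.d. sequences and obtain the joint dependence on alphabet size and accuracy, with matching lower bounds.

**Techniques.** Complex interpolation was used for population recovery by Moitra and Saks (2013) and Polyanskiy et al. (2017). The kernel in Appendix A.2 is the photon-count law of a displaced thermal state, continued in its parameter as in Cahill and Glauber (1969). Our examples use coset coding (Ozarow and Wyner, 1984), polynomial secret sharing (Shamir, 1979), and the standard method of moment matching.

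### 1.2 Outline

Section 2 defines the problem. Section 3 gives the guarantee and Section 4 gives the matching examples. Section 5 describes what remains open. The appendices contain the full proofs.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathcal S_K$ for the probability simplex in $\mathbb R^K$, and $\mathrm{TV}(p,q)=\|p-q\|_1/2$. Logarithms are natural. The letters $c,C$ denote positive absolute constants.

### 2.1 Topic Models

The columns of the known matrix $A\in\mathbb R^{V\times K}$ are distributions over words. To generate a document $x\in[V]^n$, draw $w\in\mathcal S_K$ from an unknown prior $\Delta$, draw $n$ topics independently from $w$, and draw one word from each topic. Let $D_\Delta$ be the law of $x$. The target is the posterior tensor
$$W_\Delta(x)=\mathbb E[w^{\otimes t}\mid x].$$
It is the conditional law of $t$ further topics drawn from $w$. Let $J_\Delta$ be the joint law of $x$ and these $t$ topics.

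A word is an *anchor* of a topic if no other topic can produce it. We call $A$ **$\alpha$-separable** if every topic puts total mass at least $\alpha>0$ on its anchors. We call $A$ an **$\alpha$-stop-word matrix** if this mass is exactly $\alpha$ and all topics agree on the remaining words. For $\alpha=1$, both notions mean that the topics have disjoint supports. Throughout,
$$\nu=\alpha n,\qquad \tau(\nu,\lambda)=\nu\Big(\sqrt{\lambda/K}+\lambda/K\Big).$$

### 2.2 Approximate Self-supervised Learning

A trained model is a distribution $\hat D$ on $[V]^n$. It is **$\epsilon$-optimal** if $\mathrm{KL}(D_\Delta\|\hat D)\le\epsilon$. By the chain rule, this holds exactly when, for every $s\le n$, its prediction of the last $s$ words from the others has excess cross-entropy loss at most $\epsilon$. So the learner has approximately minimized the reconstruction objective for all mask sizes at once.

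**Definition 2.1.** A *decoder* maps $\hat D$ to a function $F$ from documents to distributions on $[K]^t$. It may depend on $A,n,t,\epsilon$, but not on $\Delta$. Define
$$\mathrm{err}(t,\epsilon)=\inf_{\text{decoders}}\ \sup_{\Delta,\ \epsilon\text{-optimal }\hat D}\ \mathbb E_{x\sim D_\Delta}\,\mathrm{TV}\big(F(x),W_\Delta(x)\big).$$
The *recoverable degree* $t^*(\epsilon)$ is the largest $t\ge0$ with $\mathrm{err}(t,\epsilon)\le1/10$.

Total variation between posterior tensors is also the recovery loss in the experiments of Luo et al. (2023). The problem reduces to comparing two priors.

**Lemma 2.2.** Let $\Delta_0,\Delta_1$ be priors, and put $\delta=\mathrm{TV}(D_{\Delta_0},D_{\Delta_1})$ and $\delta'=\mathrm{TV}(J_{\Delta_0},J_{\Delta_1})$.

1. $\mathbb E_{x\sim D_{\Delta_0}}\mathrm{TV}(W_{\Delta_1}(x),W_{\Delta_0}(x))\le\delta+\delta'$, where $W_{\Delta_1}(x)$ is any distribution if $D_{\Delta_1}(x)=0$.
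2. If $\delta\le\epsilon$, then $\mathrm{err}(t,\epsilon)\ge(\delta'-\delta)/2$.

*Proof.* Let $D_iF$ be the joint law of $x\sim D_{\Delta_i}$ and a draw from $F(x)$. The error of $F$ under $\Delta_i$ is $\mathrm{TV}(D_iF,J_{\Delta_i})$, and $\mathrm{TV}(D_0F,D_1F)=\delta$. Part 1 follows from the triangle inequality with $F=W_{\Delta_1}$.

For part 2, let $\hat D=(D_{\Delta_0}+D_{\Delta_1})/2$. Then $\mathrm{KL}(D_{\Delta_i}\|\hat D)\le\chi^2(D_{\Delta_i}\|\hat D)\le\delta$ for both $i$. By the triangle inequality, the two errors of any $F$ sum to at least $\delta'-\delta$. ∎

## 3 Guarantees for Complete Documents

Consider the decoder that picks any prior for which $\hat D$ is $\epsilon$-optimal and performs posterior inference with it.

**Theorem 3.1 (Main Guarantee).** Let $A$ be $\alpha$-separable, let $1\le\lambda\le\nu^2/(\nu+K)$, and let $\epsilon\le e^{-\lambda}$. If $1\le t\le c\,\tau(\nu,\lambda)$, then this decoder has error at most
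$$C\exp\Big(-c\,\lambda\,\frac{\nu}{\nu+t}\Big).$$

Anchor words reveal their topics, and we treat the other words as side information. This leads to the following setting. Given $w$, let $S$ be a finite-valued observation whose law is a fixed function of $w$, and let $z_1,z_2,\dots$ be draws from $w$, independent of each other and of $S$. For two priors, let $d_j$ be the total variation distance between the two laws of $(S,z_1,\dots,z_j)$. The sequence $d_j$ is nondecreasing, and the next two lemmas limit how fast it grows.

**Lemma 3.2 (Short Range).** There is an absolute constant $\omega\in(0,1)$ such that, whenever $n,t\ge1$ and $4t/n\le a\le1/6$,
$$d_{n+t}\le e^{9Ka^2}\big(d_n+e^{-na/16}\big)^{\omega}.$$

**Lemma 3.3 (Long Range).** For all $m\ge n\ge1$,
$$d_m\le2\cdot4^K\big(d_n+e^{-n/6}\big)^{n/(17m)}.$$

To see the idea behind Lemma 3.2, arrange the $n+t$ draws in pairs. In each pair, replace the second draw by a copy of the first with probability $\zeta$, and then shuffle. When $\zeta$ is well above $t/n$, this uses at most $n$ real draws with high probability, so the priors are hard to distinguish. We want the same conclusion at $\zeta=0$. The shuffled law is a polynomial in $\zeta$, and we show that its $\ell_1$ norm is at most $e^{K|\zeta|^2}$ for complex $|\zeta|\le1/2$, *whatever the number of draws*. Analytic continuation then carries the bound to $\zeta=0$.

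Lemma 3.3 applies the same principle to Gaussian noise of complex variance added to $\sqrt w$. The proofs are in Appendix A.

## 4 Lower Bounds for All Decoders

**Theorem 4.1 (Main Lower Bound).** Let $A$ be an $\alpha$-stop-word matrix with $K\ge3$, and assume that $\alpha=1$ or $K\le\nu$. Let $1\le\lambda\le\nu^2/(\nu+K)$ and $t\ge C\tau(\nu,\lambda)$. Then there are two priors with
$$\mathrm{TV}(D_{\Delta_0},D_{\Delta_1})\le\min(e^{-\lambda},0.01),\qquad \mathrm{TV}(J_{\Delta_0},J_{\Delta_1})\ge0.98 .$$
Consequently, $\mathrm{err}(t,\epsilon)\ge0.48$ for every $\epsilon\ge e^{-\lambda}$.

In the square-root regime, the topic proportions encode a codeword, and a word reveals at most one coordinate. The priors are two cosets of a linear code. They become distinguishable once the number of distinct revealed coordinates passes a threshold. This number fluctuates by the equivalent of about $\nu/\sqrt K$ topic draws, and a margin of order $\sqrt\lambda$ standard deviations keeps the leakage below $e^{-\lambda}$.

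In the linear regime, we match $\lceil\lambda\rceil$ moments on a set of rare topics. A document almost never contains enough rare topics to reveal a higher moment.

**Corollary 4.2.** Let $A$ and $K$ be as in Theorem 4.1. If $C\le\lambda=\log(1/\epsilon)\le\nu^2/(\nu+K)$, then
$$t^*(\epsilon)=\Theta\big(\nu\sqrt{\lambda/K}+\nu\lambda/K\big),$$
with absolute implied constants.

Thus Theorem 3.1 has the right range of degrees already for $A=I$, where there is no ill-conditioning. For $K\le\nu$, its dependence on $\alpha$ is also optimal.

**More topics.** Corollary 4.2 requires $K=O(n^2)$. With enough topics beyond this scale, even the posterior mean is lost.

**Proposition 4.3.** Let $0\le\epsilon\le1$ and $K\ge2$.

1. If the topics have disjoint supports and $K\ge Cn^2\min(1/\epsilon,n^2)$, then $\mathrm{err}(1,\epsilon)\ge0.48$.
2. If $A$ has a left inverse with $\ell_1\to\ell_1$ norm $\kappa$, then $\mathrm{err}(1,\epsilon)\le(1+\kappa^2)\sqrt{2\epsilon}+2\sqrt K/n$.

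Part 2 follows directly from known sample amplification and is included for comparison. The proofs are in Appendix B.

## 5 Conclusion and Limitations

For disjoint topics and $C\le\log(1/\epsilon)\le n^2/(n+K)$, we determined up to constants how many posterior moments an $\epsilon$-optimal model reveals about complete documents.

Smaller $\epsilon$ is only partly covered. When $3\le K\le n$, it improves the degree by at most a constant factor (Remark B.2). When $K\gg n$, we do not know the answer. In particular, at $\epsilon=0$ the number of topics at which the posterior mean is lost is located only between orders $n^2$ and $n^4$. We also have no sharp result without anchor words.

Our decoder is not claimed to be efficient, and we do not bound the amount of data needed to reach excess loss $\epsilon$. The lower bounds concern the unsupervised stage, with documents of a fixed length. In the square-root regime they concern the whole posterior tensor, and a single polynomial fixed in advance can be easier to estimate.

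## A Omitted Proofs in Section 3

We use two classical facts (see Ransford, 1995).

- **Two-constants theorem.** If $G$ is holomorphic near the disc $|\zeta|\le3$, with $|G|\le M$ on the disc and $|G|\le\delta$ on $[1,2]$, then $|G(0)|\le M^{1-\omega}\delta^\omega$. Here $\omega\in(0,1)$ is the harmonic measure at $0$ of the slit $[1,2]$ in the slit disc.
- **Three-lines theorem.** If $G$ is holomorphic near the strip $x_0\le\operatorname{Re}\zeta\le x_1$ and bounded on it, with $|G|\le M_i$ on $\operatorname{Re}\zeta=x_i$, then $|G((1-\beta)x_0+\beta x_1)|\le M_0^{1-\beta}M_1^\beta$ for $\beta\in[0,1]$.

### A.1 Proof of Lemma 3.2

Let $m=2r$ be the even number in $\{n+t,n+t+1\}$. For $\zeta\in\mathbb C$, define
$$R_w(\zeta)=\operatorname{Sym}\Big[\big((1-\zeta)\,w\otimes w+\zeta\operatorname{diag}(w)\big)^{\otimes r}\Big],$$
where $\operatorname{Sym}$ averages over permutations of the $m$ coordinates.

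**Step 1: the norm bound.** We claim that
$$\|R_w(\zeta)\|_1\le e^{K|\zeta|^2}\qquad\text{for }|\zeta|\le1/2.\tag{1}$$

Restrict to the support of $w$, and let its size be $d+1$. The density $h$ of $R_w(\zeta)$ with respect to $w^{\otimes m}$ is the average, over perfect matchings $M$ of $[m]$, of
$$\prod_{\{i,j\}\in M}k_\zeta(z_i,z_j),\qquad k_\zeta(z,z')=1-\zeta+\zeta\,\frac{\mathbf 1\{z=z'\}}{w_z}.$$
As an operator on $L^2(w)$, the kernel $k_\zeta$ has eigenvalue $1$ on constants and eigenvalue $\zeta$ on their $d$-dimensional complement.

Put $y=|\zeta|^2$. The union of two perfect matchings is a set of alternating cycles. A cycle with $\ell$ edges from each matching contributes $\operatorname{tr}\big((k_\zeta k_{\bar\zeta})^\ell\big)=1+dy^\ell$. Hence
$$\mathbb E_{w^{\otimes m}}|h|^2=\mathbb E_{M,M'}\prod_{\text{cycles}}(1+dy^{\ell}).$$

Fix $M$ and expand the product. Each term selects $j$ edges of $M$ whose $2j$ endpoints are matched among themselves by $M'$. The sum of $d^{\#\text{cycles}}$ over matchings of these endpoints is $d(d+2)\cdots(d+2j-2)$. This follows by induction: the first endpoint either closes a cycle with its partner, giving a factor $d$, or is joined to one of the other $2j-2$ endpoints. Therefore, with $(-1)!!=1$,
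$$\mathbb E|h|^2=\sum_{j=0}^r\binom rj\frac{(2r-2j-1)!!}{(2r-1)!!}\,y^j\prod_{i=0}^{j-1}(d+2i).$$
The factor in front of $y^j$ equals $\frac1{j!}\prod_{i<j}\frac{r-i}{2r-2i-1}\le\frac1{j!}$. By the binomial series, for $y\le1/4$,
$$\mathbb E|h|^2\le(1-2y)^{-d/2}\le e^{2Ky}.$$
Cauchy–Schwarz gives (1).

**Step 2: continuation.** Let $q_w$ be the law of $S$ given $w$, and set
$$H(\zeta)=\tfrac12\big(\mathbb E_{\Delta_0}-\mathbb E_{\Delta_1}\big)\big[q_w\otimes R_w(\zeta)\big],\qquad G(\zeta)=\langle\operatorname{sign}H(0),H(\zeta)\rangle .$$
Then $G$ is a polynomial with $G(0)=d_m\ge d_{n+t}$. By (1), $|G|\le e^{9Ka^2}$ on $|\zeta|\le3a$.

For real $\zeta\in[a,2a]$, we can sample $R_w(\zeta)$ as follows: draw $B\sim\mathrm{Bin}(r,\zeta)$, draw $m-B$ topics, duplicate $B$ of them, and shuffle. If $B>t$, this uses at most $n$ draws. Since $\mathbb EB\ge na/2\ge2t$, the Chernoff bound gives
$$|G(\zeta)|\le d_n+\mathbb P(B\le t)\le d_n+e^{-na/16}.$$
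Apply the two-constants theorem to $\zeta\mapsto G(a\zeta)$. ∎

### A.2 Proof of Lemma 3.3

For $\operatorname{Re}\zeta>0$, let $\gamma_\zeta(g)=(\pi\zeta)^{-1}e^{-|g|^2/\zeta}$ on $\mathbb C$. Gaussian integration gives $\gamma_\zeta*\gamma_{\zeta'}=\gamma_{\zeta+\zeta'}$ and $\|\gamma_\zeta\|_1=|\zeta|/\operatorname{Re}\zeta$. We regard the Poisson law $\operatorname{Poi}(a)$ as a vector in $\ell_1(\mathbb N)$.

**Lemma A.1.** For every $a\ge0$ there is a holomorphic map $Q_a$ from $\{\operatorname{Re}\zeta>-1/2\}$ to $\ell_1(\mathbb N)$ such that:

1. $Q_a(0)=\operatorname{Poi}(a)$;
2. $\|Q_a(\zeta)\|_1\le4|1+\zeta|$ for $\operatorname{Re}\zeta\ge-1/4$;
3. $Q_{|\xi|^2}(\zeta)=\int\operatorname{Poi}(|\xi+g|^2)\gamma_\zeta(g)\,dg$ for $\xi\in\mathbb C$ and $\operatorname{Re}\zeta>0$.

*Proof.* Let $E(u,v)=\exp(-a/2+\sqrt a\,u-\sqrt a\,v+uv)$, and let $u,v$ be independent with density $\gamma_1$. For $s,\rho\in[0,1)$, integrating first over $u$ and then over $v$ gives
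$$
\begin{aligned}
\mathbb E|E(\sqrt s\,u,\sqrt\rho\,v)|^2
&=e^{-a(1-s)}\,\mathbb E\exp\big(s\rho|v|^2-2\sqrt{a\rho}\,(1-s)\operatorname{Re}v\big)\\
&=\frac1{1-s\rho}\exp\Big(-\frac{a(1-s)(1-\rho)}{1-s\rho}\Big).
\end{aligned}\tag{2}
$$
The monomials $u^kv^j$ are orthogonal, so (2) equals $\sum_{k,j}\pi_j(k)s^k\rho^j$ with $\pi_j(k)\ge0$. As $s\uparrow1$, it tends to $1/(1-\rho)$. Hence each $\pi_j$ is a probability vector. Taking $\rho=0$ shows that $\pi_0=\operatorname{Poi}(a)$.

Define
$$Q_a(\zeta)=\sum_{j\ge0}\frac{\zeta^j}{(1+\zeta)^{j+1}}\,\pi_j .$$
The series converges locally uniformly for $\operatorname{Re}\zeta>-1/2$, where $|\zeta|<|1+\zeta|$. Part 1 is immediate, and part 2 follows from
$$\|Q_a(\zeta)\|_1\le\frac1{|1+\zeta|-|\zeta|}=\frac{|1+\zeta|+|\zeta|}{1+2\operatorname{Re}\zeta}.$$

For real $\zeta>0$, take $\rho=\zeta/(1+\zeta)$ in (2). The generating function of $Q_a(\zeta)$ is then
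$$\frac1{1+\zeta(1-s)}\exp\Big(-\frac{a(1-s)}{1+\zeta(1-s)}\Big).$$
For $a=|\xi|^2$, this equals $\int e^{-(1-s)|\xi+g|^2}\gamma_\zeta(g)\,dg$. So part 3 holds for real $\zeta>0$, and the identity theorem extends it to $\operatorname{Re}\zeta>0$. ∎

*Proof of Lemma 3.3.* Let $\Pi(u)$ be the total variation distance between the two priors when we observe $S$ and independent counts $N_k\sim\operatorname{Poi}(uw_k)$. Conditioning on the total count gives $\Pi(u)=\mathbb E\,d_N$ with $N\sim\operatorname{Poi}(u)$. The law $\operatorname{Poi}(m)$ has median $m$, and $\mathbb P(\operatorname{Poi}(n/2)>n)\le(e/4)^{n/2}$. Thus
$$d_m\le2\Pi(m),\qquad \Pi(n/2)\le\delta:=d_n+e^{-n/6}.$$
We may assume that $\delta\le1$.

Given $w$, let $\xi\in\mathbb C^K$ have moduli $|\xi_k|=\sqrt{mw_k}$ and independent uniform phases. Let $\mu$ be half the difference between the two laws of $(S,\xi)$, so that $\|\mu\|_1\le1$. Convolutions below act on $\xi$.

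Put $b=2m/n$, and add independent noise $g_k\sim\gamma_b$ to each coordinate. Given $w$, the phase of $\xi_k+g_k$ is uniform and independent of its modulus. By the Poisson representation of the noncentral chi-square law, $|\xi_k+g_k|^2/b$ is distributed as $\mathrm{Gamma}(1+N_k)$ with $N_k\sim\operatorname{Poi}(nw_k/2)$. So $(S,\xi+g)$ can be simulated from the observation defining $\Pi(n/2)$, and
$$\|\mu*\gamma_b^{\otimes K}\|_1\le\delta.\tag{3}$$

Write $e_S$ for the point mass at $S$, and define
$$H(\zeta)=\int e_S\otimes\bigotimes_{k=1}^KQ_{|\xi_k|^2}(\zeta)\,d\mu,\qquad G(\zeta)=\frac{\langle\operatorname{sign}H(0),H(\zeta)\rangle}{(1+\zeta)^K}.$$
By Lemma A.1, $G(0)=\Pi(m)$, and $|G|\le4^K$ on $\operatorname{Re}\zeta\ge-1/4$.

On the line $\operatorname{Re}\zeta=2b$, part 3 of Lemma A.1 shows that $H(\zeta)$ is the image of $(\mu*\gamma_b^{\otimes K})*\gamma_{\zeta-b}^{\otimes K}$ under a Markov kernel. By (3),
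$$|G(\zeta)|\le\delta\Big(\frac{|\zeta-b|}{b\,|1+\zeta|}\Big)^K\le\delta .$$
The three-lines theorem gives $G(0)\le4^K\delta^{1/(8b+1)}\le4^K\delta^{n/(17m)}$. ∎

### A.3 Proof of Theorem 3.1

**Lemma A.2.** If $0<\lambda\le n^2/(n+K)$, $d_n\le e^{-\lambda}$ and $1\le t\le c\,\tau(n,\lambda)$, then
$$d_{n+t}\le4\exp\big(-c\lambda n/(n+t)\big).$$

*Proof.* The hypothesis gives $\lambda\le n$ and $\lambda\le n\sqrt{\lambda/K}$. Put $m=n+t$.

Suppose first that $\lambda\ge600K$. Then $\tau\le2n\lambda/K$, so $m\le n\lambda/(300K)$ if $c\le1/1200$. Lemma 3.3 gives
$$d_m\le4\exp\Big(K\log4-\frac{\lambda n}{102m}\Big)\le4\exp\Big(-\frac{\lambda n}{200m}\Big).$$

Suppose instead that $\lambda<600K$, so that $\tau\le26n\sqrt{\lambda/K}$. Let $\beta=\omega/288$ and $a=\beta\sqrt{\lambda/K}$. Then $a\le1/6$ and $na\ge\beta\lambda$. Also $a\ge4t/n$ if $c\le\beta/104$. Lemma 3.2 gives
$$d_m\le2\exp\big(9\beta^2\lambda-\omega\beta\lambda/16\big)=2\exp(-\omega\beta\lambda/32).\qquad∎$$

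*Proof of Theorem 3.1.* Let $\Delta_0$ be the true prior and $\Delta_1$ the chosen prior. By Pinsker's inequality,
$$\delta:=\mathrm{TV}(D_{\Delta_0},D_{\Delta_1})\le\sqrt{2\epsilon}\le2e^{-\lambda/2}.$$

Let $\alpha_k\ge\alpha$ be the anchor mass of topic $k$. Flag each occurrence of an anchor of topic $k$ independently with probability $\alpha/\alpha_k$. The flags are generated from the document alone, so appending them changes no total variation distance.

The flags are i.i.d. Bernoulli$(\alpha)$ and independent of $w$. A flagged word is statistically equivalent to its topic, which is a draw from $w$. Given that $j$ words are flagged, take the unflagged words as $S$, and write $d^{(j)}_i$ for the resulting distances. With $N\sim\mathrm{Bin}(n,\alpha)$,
$$\delta=\mathbb E\,d^{(N)}_N,\qquad \mathrm{TV}(J_{\Delta_0},J_{\Delta_1})=\mathbb E\,d^{(N)}_{N+t}.$$

By the Chernoff and Markov inequalities, both $N\ge\nu/2$ and $d_N^{(N)}\le e^{-\lambda/4}$ hold except with probability $e^{-\lambda/8}+2e^{-\lambda/4}$. On this event,
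$$\frac\lambda4\le\frac{N^2}{N+K},\qquad \tau(N,\lambda/4)\ge\frac{\tau(\nu,\lambda)}8,\qquad \frac N{N+t}\ge\frac{\nu}{2(\nu+t)}.$$
After decreasing $c$, Lemma A.2 applies with parameters $N$ and $\lambda/4$. It gives
$$\mathrm{TV}(J_{\Delta_0},J_{\Delta_1})\le C\exp\big(-c\lambda\nu/(\nu+t)\big).$$
Lemma 2.2(1) completes the proof. ∎

## B Omitted Proofs in Section 4

Under an $\alpha$-stop-word matrix, each word independently reveals its topic with probability $\alpha$, and otherwise reveals nothing. We also use that $\mathrm{TV}(J_{\Delta_0},J_{\Delta_1})$ is nondecreasing in $t$.

### B.1 The Linear Regime

**Lemma B.1.** Let $A$ be an $\alpha$-stop-word matrix with $K\ge3$. If $1\le\lambda\le\nu$ and $t\ge C\nu(1+\lambda/K)$, then two priors satisfy the conclusion of Theorem 4.1.

*Proof.* Let $j=\lceil\lambda\rceil$, $d=\min(K-2,j)$ and $\rho=d/(12j)$. Take a maximal set $X\subset\mathcal S_{d+1}$ whose pairwise $\ell_1$ distances exceed $\rho$. The balls of radius $\rho$ around its points cover the simplex. After projection onto $d$ coordinates, the simplex has volume $1/d!$ and each ball has volume at most $(2\rho)^d/d!$. Hence
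$$|X|\ge(6j/d)^d>(2ej/d)^d\ge\binom{j+d}d.$$

The right side is the dimension of the space of symmetric $j$-tensors on $\mathbb R^{d+1}$. So there is a nontrivial relation $\sum_{v\in X}c_vv^{\otimes j}=0$. Summing its entries gives $\sum_v c_v=0$. Normalizing the positive and negative parts of $(c_v)$ gives two distributions with disjoint supports in $X$ and equal moments through degree $j$.

Let $\Delta_0,\Delta_1$ be their images under
$$v\mapsto w=(\eta v,0,\dots,0,1-\eta),\qquad \eta=j/(e^6\nu)<1.$$
The number of words that reveal one of the first $d+1$ topics has law $\mathrm{Bin}(n,\alpha\eta)$, independently of $v$. Given that this number is at most $j$, the document laws agree. Thus
$$\mathrm{TV}(D_{\Delta_0},D_{\Delta_1})\le(e\nu\eta/j)^j=e^{-5j}\le\min(e^{-\lambda},0.01).$$

From the $t$ further topics, estimate $v$ by dividing the first $d+1$ counts by $\eta t$. The expected $\ell_1$ error is at most $\sum_k\sqrt{v_k/(\eta t)}\le\sqrt{2d/(\eta t)}$. By Markov's inequality, the nearest point of $X$ differs from $v$ with probability at most
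$$\frac2\rho\sqrt{\frac{2d}{\eta t}}=24\sqrt2\,e^3\sqrt{\frac{j\nu}{dt}}.\tag{4}$$
Since $j/d\le\max(1,6\lambda/K)$, this is at most $0.01$ when $C$ is large. The supports are disjoint, so $\mathrm{TV}(J_{\Delta_0},J_{\Delta_1})\ge0.98$. ∎

**Remark B.2.** For $3\le K\le n$, take $j=n$ and $\eta=1$ instead. The document laws are then equal, and the left side of (4) is at most $0.01$ once $t\ge Cn^2/K$. So $t^*(\epsilon)=O(n^2/K)$ for every $\epsilon\ge0$.

### B.2 Priors from Linear Codes

Fix a prime $q$, vectors $a_1,\dots,a_L\in\mathbb F_q^k$, a nonzero $s\in\mathbb F_q^k$, and $\eta\in(0,1]$. Use one background topic, labeled $0$, and $Lq$ topics labeled by $[L]\times\mathbb F_q$. For $\theta\in\mathbb F_q^k$, put
$$w_\theta=(1-\eta)e_0+\frac\eta L\sum_{i=1}^Le_{(i,\langle a_i,\theta\rangle)}.$$
For $b\in\{0,1\}$, let $\Delta_b$ be the law of $w_\theta$ when $\theta$ is uniform subject to $\langle s,\theta\rangle=b$.

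Consider observing the document, with or without the $t$ further topics. Let $I\subseteq[L]$ be the set of indices revealed. The pattern of revealed indices is independent of $\theta$, and the only other relevant data are the values $\langle a_i,\theta\rangle$ for $i\in I$.

If $s\in\operatorname{span}\{a_i:i\in I\}$, these values determine $b$. Otherwise, some $\theta_0$ has $\langle s,\theta_0\rangle=1$ and $\langle a_i,\theta_0\rangle=0$ for all $i\in I$. Translation by $\theta_0$ then shows that the two conditional laws agree. Hence the total variation distance between the two laws of the observation is exactly
$$\mathbb P\big(s\in\operatorname{span}\{a_i:i\in I\}\big).\tag{5}$$

### B.3 Proof of Theorem 4.1

If $\lambda>K/325^2$, then $\nu(1+\lambda/K)\le325\,\tau(\nu,\lambda)$, and Lemma B.1 applies. So assume that $\lambda\le K/325^2$. Since $\nu\sqrt{\lambda/K}\ge\lambda\ge1$, it suffices to treat
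$$t=\big\lceil324\,\nu\sqrt{\lambda/K}\big\rceil\le\nu.$$

Use the construction of Appendix B.2 with
$$q=2,\qquad L=\lfloor(K-1)/2\rfloor\ge K/4,\qquad \eta=\min\{1,L/(4\nu)\}.$$
Put $v=(\eta\nu)^2/L$ and $u=20\sqrt{v\lambda}$. If $\eta<1$, then $v=L/16\ge\lambda$. If $\eta=1$, then $K>\nu$, so $\alpha=1$ and $v=n^2/L\ge\lambda$. In both cases $1\le\lambda\le v$.

**Step 1: the number of revealed indices.** Reveal the $n$ words and then the $t$ topics, one at a time. Step $i$ reveals a uniform index with probability $\eta_i$, where $\eta_i=\alpha\eta$ for $i\le n$ and $\eta_i=\eta$ afterwards. Note that $\sum_i\eta_i\le2\eta\nu\le L/2$.

Let $U_i$ be the number of distinct indices after $i$ steps. Each of the last $t$ steps reveals a new index with probability at least $\eta(1-\sum_i\eta_i/L)\ge\eta/2$. Thus
$$\mathbb EU_{n+t}-\mathbb EU_n\ge t\eta/2\ge81\sqrt{v\lambda}\ge4u+1.\tag{6}$$

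For $m\in\{n,n+t\}$, the Doob martingale of $U_m$ is $L-(L-U_i)\prod_{l=i+1}^m(1-\eta_l/L)$. Its $i$th increment is a number in $[0,1]$ times a centered Bernoulli variable with parameter $p_i=\eta_i(1-U_{i-1}/L)$.

The conditional variances sum to at most $8v$. Indeed, if $\eta<1$, then $\sum_i p_i\le L/2=8v$. If $\eta=1$, then $\sum_i(1-p_i)\le\sum_{i\le2n}(i-1)/L\le2v$.

Freedman's inequality (Freedman, 1975) bounds each tail at $u$ by $\exp(-u^2/(2(u+\sigma^2)))$ when the increments are bounded by $1$ and the conditional variances sum to at most $\sigma^2$. Since $u\le20v$,
$$\mathbb P(U_n>\mathbb EU_n+u)\le e^{-7\lambda},\qquad \mathbb P(U_{n+t}<\mathbb EU_{n+t}-u)\le e^{-7\lambda}.\tag{7}$$

**Step 2: choosing the code.** Let $k=\lceil\mathbb EU_n+2u\rceil$. Fix $s\ne0$, and choose the $a_i\in\mathbb F_2^k$ independently and uniformly.

Consider a fixed set $I$. A union bound over linear combinations shows that $s$ lies in the span of $\{a_i:i\in I\}$ with probability at most $2^{|I|-k}$. A union bound over nonzero linear functionals shows that these vectors fail to span $\mathbb F_2^k$ with probability at most $2^{k-|I|}$.

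By (6), outside the two events in (7) we have $U_n\le k-u$ and $U_{n+t}\ge k+u$. Averaging (5) over the code gives
$$\mathbb E\Big[\mathrm{TV}(D_{\Delta_0},D_{\Delta_1})+1-\mathrm{TV}(J_{\Delta_0},J_{\Delta_1})\Big]\le2e^{-7\lambda}+2\cdot2^{-u}\le\frac{e^{-\lambda}}{100},$$
where we used $u\ge20\lambda$. Some code achieves this bound, and its priors have the required properties. Lemma 2.2(2) gives the bound on $\mathrm{err}$. ∎

### B.4 Proof of Corollary 4.2

Theorem 4.1 gives $t^*(\epsilon)\le C\tau$, where $\tau=\tau(\nu,\lambda)$. For the other direction, let $t=\lfloor c'\tau\rfloor$ with $c'\le\min(c,1)$. Treating $\lambda\le K$ and $\lambda\ge K$ separately gives
$$\frac{\lambda\nu}{\nu+t}\ge\min\Big(\frac\lambda3,\frac K{4c'}\Big).$$
Choose $c'$ small, and then choose the lower bound on $\lambda$ large. Since $\tau\ge\lambda$, we have $t\ge c'\tau/2\ge1$, and Theorem 3.1 gives error at most $1/10$. ∎

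### B.5 Proof of Proposition 4.3

**Part 1.** Use Appendix B.2 with $\eta=1$, $k=n+1$ and $L=100(n+1)^2$. The $n+1$ revealed indices are distinct except with probability $0.005$.

If $K\ge Cn^4$, take a prime $q\in[L,2L]$, and set $a_i=(1,i,\dots,i^n)$ and $s=(0,\dots,0,1)$. Any $n+1$ distinct vectors $a_i$ span $\mathbb F_q^{n+1}$. For $|I|\le n$, some monic polynomial of degree $n$ vanishes on $I$, so $s$ is not in the span of $\{a_i:i\in I\}$. By (5), the document laws are equal and the joint laws are at distance at least $0.995$.

If $\epsilon>0$ and $K\ge Cn^2/\epsilon$, take a prime $q\in[1000/\epsilon,4000/\epsilon]$. Fix $s\ne0$ and choose the $a_i$ independently and uniformly. The span of at most $n$ random vectors contains $s$ with probability at most $1/q$. Also, $n+1$ random vectors fail to span $\mathbb F_q^{n+1}$ with probability at most $1/(q-1)$. By (5) and Markov's inequality, some choice has
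$$\mathrm{TV}(D_{\Delta_0},D_{\Delta_1})\le\frac3q\le0.003\,\epsilon,\qquad 1-\mathrm{TV}(J_{\Delta_0},J_{\Delta_1})\le3\Big(0.005+\frac1{q-1}\Big)\le0.02 .$$
In both cases, Lemma 2.2(2) applies.

**Part 2.** Use the decoder of Section 3, so that the true and chosen priors have document laws at distance $\delta\le\sqrt{2\epsilon}$. Feldman et al. (2026, Lemma 3.4) show that duplicating a random one of $n$ draws from $w\in\mathcal S_K$ and shuffling gives a law within $\sqrt K/n$ of $w^{\otimes(n+1)}$ in total variation. Apply $A$ to its first $n$ coordinates and average over $w\sim\Delta$. The result is within $\sqrt K/n$ of $J_\Delta$.

For each choice of duplicate and shuffle, this law is a linear image of $D_\Delta$. To compute it, we apply the left inverse of $A$ to at most two coordinates: the duplicated one and the one sent to the last position. All other operations are stochastic, so the map has $\ell_1$ norm at most $\kappa^2$. Hence
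$$\mathrm{TV}(J_{\Delta_0},J_{\Delta_1})\le\kappa^2\delta+2\sqrt K/n,$$
and Lemma 2.2(1) finishes the proof. ∎
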